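# The price of rounding for Traveling Salesman Problems with profits: tight bounds for pure dynamic programs on trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximation schemes of Angelelli, Bazgan, Speranza and Tuza for the Orienteering Problem and the Prize-Collecting TSP round one criterion and process the other by additions and minima or maxima. We determine how far this method can be improved on trees. We allow every rounding and every such recursion that is chosen without looking at the second criterion; the formal model is a tropical circuit. With $n$ customers and accuracy $\varepsilon$, the worst-case number of operations is $\min\{n^2/\varepsilon,\ n/\varepsilon^{3/2}\}$, up to polylogarithmic factors. The lower bound holds for all small $\varepsilon$ and $n\ge\log^{10}(1/\varepsilon)$. It uses no complexity hypothesis, and it allows randomization and a $1\pm\varepsilon$ violation of the constraint. On paths and cycles with service times, $\widetilde O(\min\{n^{3/2}/\varepsilon,\ n/\varepsilon^{4/3}\})$ operations suffice. Thus trees are strictly harder in this model.

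**Keywords:** Routing problem with profit; Approximation scheme; Lower bound; Dynamic programming; Tropical circuit; Tree

## 1. Introduction

In a Traveling Salesman Problem with profits, a vehicle leaves a depot, serves customers of its choice and returns. The Orienteering Problem (OP) asks for the largest profit within a time limit. The Prize-Collecting TSP (PCTSP) asks for the shortest time in which a given profit can be collected. Angelelli et al. [3] showed that both problems are NP-hard on stars, and on paths and cycles with service times. They also gave fully polynomial time approximation schemes (FPTAS) for these networks and for trees. The schemes follow a classical method:

- the objective is rounded and used to index a table;
- the table is filled with values of the other criterion, using only additions and minima or maxima.

Rounding errors accumulate along such a recursion. A table of about $1/\varepsilon$ entries would suffice to report the answer, but the usual way to survive $n$ rounding steps is to keep $n/\varepsilon$ entries. We ask how much of this overhead can be removed by better rounding or a better recursion, and we settle the question for trees.

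The remainder of this section describes the model, the earlier work and the results. Section 2 constructs the hard trees and shows what their structure forces on a recursion. Section 3 proves the lower bound. Section 4 gives a matching scheme for trees and a smaller one for paths and cycles.

### 1.1. Problem definitions

A network has a depot and $n$ customers, with nonnegative integer traveling times $t_{i,j}$, service times $s_i$ and profits $p_i$. A *tour* is a closed walk from the depot together with a set of served customers on it. Needless traversals are ignored. OP maximizes the profit of a tour of time at most $T_{\max}$. PCTSP minimizes the time of a tour of profit at least $P_{\min}$.

To treat both problems together, we call the objective of a tour $S$ its *weight* $w(S)$, and the constrained quantity its *value* $x(S)$. For OP, weights are profits and values are times. For PCTSP the roles are exchanged. The network, the weights and $\varepsilon\in(0,1)$ are fixed, while the values are input variables. As in the recursions of [3], an edge of a tree is represented by its round-trip time $2t_{i,j}$.

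**Pure programs.** A *pure program* is an acyclic circuit whose source gates hold an input variable or $0$. Every other gate takes the sum of two earlier gates, or their minimum (for OP) or maximum (for PCTSP). Some gates are *outputs*, and each output carries a number called its *label*. The *size* is the number of gates. The circuit and its labels may depend on the network, the weights and $\varepsilon$ in any way.

**Schemes for OP.** A program is *sound* if, whenever an output with label $q$ evaluates to $y$ on input $x$, some tour $R$ has $w(R)\ge q$ and $x(R)\le y$. It *covers* a pair $(x,S)$ if, on input $x$, some output satisfies
$$q\ge(1-\varepsilon)w(S),\qquad y\le x(S).$$

**Schemes for PCTSP.** Soundness requires instead that $w(R)\le q$ and $x(R)\ge y$. Covering requires
$$q\le(1+\varepsilon)w(S),\qquad y\ge x(S).$$

A *pure $\varepsilon$-scheme* is a sound program that covers every pair. For any $T_{\max}$ or $P_{\min}$, the best label among the outputs that meet the constraint is then within a factor $1\pm\varepsilon$ of the optimum.

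The lower bound holds under weaker requirements. A program *weakly covers* $(x,S)$ if the covering condition holds with $x(S)$ replaced by $(1+\varepsilon)x(S)$ for OP, or by $(1-\varepsilon)x(S)$ for PCTSP. A *relaxed $\varepsilon$-scheme* is a distribution on sound programs that weakly covers each fixed pair with probability at least $1/2$. Its size is the largest size of these programs.

Logarithms are binary. The notations $\widetilde O$ and $\widetilde\Omega$ hide factors polylogarithmic in $n$, $1/\varepsilon$ and the total weight.

### 1.2. Earlier results

The recursions behind Theorems 12 and 16 of [3] are pure programs. Their running times appear in Table 1. When a scaling factor is chosen from an estimate of the optimum, one obtains a pure scheme by trying every power of two as the estimate.

OP on a tree is the out-tree knapsack problem. The left-right recursion of Johnson and Niemi [11] solves it with $O(n)$ operations per table index. Combined with scaling, it gives size $\widetilde O(n^2/\varepsilon)$. Buchin et al. [5] approximate OP on graphs of bounded treewidth.

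On stars, OP is the knapsack problem. Chan [6] accelerated its FPTAS by merging rounded tables in a balanced order and by grouping items close to multiples of a common step. We use both ideas in Section 4. Chen et al. [7] and Mao [16] reached time $\widetilde O(n+\varepsilon^{-2})$. Their algorithms use the order of the profit-to-size ratios, so they are not pure.

The quadratic lower bound for approximating knapsack rested on the $(\min,+)$-convolution hypothesis [9,15]. Alman and Vassilevska Williams [2] have refuted that hypothesis, and Chen et al. [8] transfer faster convolution to the FPTAS. Abboud et al. [1] prove pseudo-polynomial lower bounds for Subset Sum and bicriteria paths under the Strong Exponential Time Hypothesis. Bounds of this kind pass to approximation by taking $1/\varepsilon$ to be about the optimum, where no rounding is needed.

Pure programs are known as tropical circuits. Lower bounds for them go back to Jerrum and Snir [10]; see also Jukna [12]. Jukna and Seiwert [13] prove lower bounds for approximating circuits, and Kluk and Nederlof [14] treat connectivity problems at bounded pathwidth. The passage to monomials and the cut-and-paste step of Section 2.2 are standard in this literature. We know of no earlier lower bound that captures the accumulation of rounding errors in an FPTAS.

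### 1.3. Our results

For both problems, we construct trees without service times on which every relaxed $\varepsilon$-scheme has size
$$\widetilde\Omega\big(\min\{n^2/\varepsilon,\ n/\varepsilon^{3/2}\}\big),$$
provided that $\varepsilon$ is small and $n\ge\log^{10}(1/\varepsilon)$ (Theorem 10). A pure scheme of this size, up to polylogarithmic factors, exists on every tree with service times (Theorem 11).

In particular, the scaled Johnson–Niemi recursion is essentially the best pure scheme for $\log^{10}(1/\varepsilon)\le n\le\varepsilon^{-1/2}$. An exact table with $1/\varepsilon$ consecutive integer indices needs only $O(n/\varepsilon)$ gates. The additional factor $\min\{n,\varepsilon^{-1/2}\}$ is therefore the price of rounding.

On stars, paths and cycles this price is at most $\min\{n^{1/2},\varepsilon^{-1/3}\}$, again up to polylogarithmic factors (Theorem 13). We do not claim that this bound is tight.

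**Table 1.** Running times in [3], where $T=\sum t_{i,j}$, and worst-case sizes of pure schemes for both problems. The lower bound for trees holds in the range stated above.

| Network | OP in [3] | PCTSP in [3] | Size of pure schemes |
|---|---|---|---|
| Path | $O(n^3/\varepsilon)$ | $O(n^2\ln T/\varepsilon)$ | $\widetilde O(\min\{n^{3/2}/\varepsilon,\ n/\varepsilon^{4/3}\})$ |
| Cycle | $O(n^4/\varepsilon)$ | $O(n^3\ln T/\varepsilon)$ | $\widetilde O(\min\{n^{3/2}/\varepsilon,\ n/\varepsilon^{4/3}\})$ |
| Tree | $O(n^5/\varepsilon^2)$ | $O(n^3\ln^2T/\varepsilon^2)$ | $\widetilde\Theta(\min\{n^2/\varepsilon,\ n/\varepsilon^{3/2}\})$ |

The lower bound concerns this method only. It does not apply to algorithms that adapt their recursion to the input values, or that use operations such as the fast convolution of [2].

## 2. Hard trees and exchange of partial tours

In this section we define the hard networks and a random tour on them. We then show that each useful gate of a program is responsible for a fixed region of the tree.

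Throughout Sections 2 and 3, $\varepsilon$ is below a sufficiently small absolute constant, and $o(1)$ refers to $\varepsilon\to0$. Put
$$r=\lfloor\log(1/\varepsilon)\rfloor,\qquad W=2^r,$$
and let $m=2^h$ satisfy $r^8\le m\le\sqrt W$.

### 2.1. Tree networks without service times

Without service times, we may assume that a tour serves every customer it passes. A tour is then a set of customers closed under taking parents, with the depot omitted. Each customer $v$ has a weight $w_v$ and a variable $x_v$. One is its profit and the other is the round-trip time of the edge above it. Both $w$ and $x$ are additive. For PCTSP, all weights and labels below can be doubled to make one-way times integral.

The tree $H$ is built as follows.

- Its *skeleton* is a complete binary tree of height $h$, all of whose vertices have weight $W$. The $m$ skeleton vertices of height $0$ are called *tips*.
- A skeleton vertex $u$ of height $j$ has $r+j$ additional pendant children, with weights $W+2^i$ for $0\le i<r+j$. They form the *dial* $D_u$.

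The number of vertices is
$$\sum_{j=0}^h2^{h-j}(r+j+1)\le(2r+4)m\le3rm.$$
The total weight is at most $(2r+4)mW+(h+1)mW\le3rmW$.

The network consists of copies of $H$ whose top vertices are joined to the depot. It may also contain pendant vertices of weight $W$ at the depot. Put $\Delta=3rm$. For every tour $S$ inside one copy and every customer $v$,
$$\varepsilon w(S)\le\Delta,\qquad 2\Delta<W\le w_v. \tag{1}$$

A *random tour* in a given copy is drawn in two steps. First, keep each skeleton vertex independently with probability $1-r^{-2}$. Let $Z$ consist of the kept vertices all of whose skeleton ancestors are kept. Second, add to $Z$ an independent, uniformly random subset of $D_u$ for each $u\in Z$.

**Lemma 1.** *Let $u$ have height $j$, and let $R$ be a uniformly random subset of $D_u$. For all real $a$ and $\lambda\ge1$,*
$$\Pr\big[\,|w(R)-a|\le\lambda\,\big]\le\frac{8r\lambda}{2^jW}.$$

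**Proof.** We have $w(R)=|R|W+y$, where $y$ is uniform on $\{0,\dots,2^jW-1\}$. There are at most $2r$ possible values of $|R|$. Each permits at most $2\lambda+1$ values of $y$. □

### 2.2. Derivations and regions

Fix a sound program. A *derivation* of a gate is a tree obtained by unfolding the circuit from that gate. It keeps both predecessors at each sum, and one predecessor at each minimum or maximum. Its *monomial* is the multiset $M$ of customers whose variables occur at its leaves. On input $x$, a gate evaluates to the minimum (OP) or maximum (PCTSP) of $x(M)$ over its monomials.

For a tour $S$ inside one copy, define the input $x^S$ as follows. On $S$ it equals $w$. Outside $S$ it equals $2w$ for OP and $0$ for PCTSP. Call $S$ *accepted* if the program weakly covers $(x^S,S)$.

**Lemma 2.**

(i) *Let $M$ be a monomial of an output with label $q$. Then $w(M)\ge q$ for OP, and $w(M)\le q$ for PCTSP. If $|w(M)-q|<W$, then $M$ has no repeated element and is a tour.*

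(ii) *Every accepted tour $S$ is a monomial of an output whose label satisfies $|w(S)-q|\le\Delta$.*

**Proof.** (i) For OP, apply soundness to the input that is $0$ on $M$ and $1$ elsewhere. It gives a tour $R\subseteq M$ with $w(R)\ge q$.

For PCTSP, soundness on unit vectors shows that $M$ has no repeated element. Soundness on the indicator vector of $M$ then gives a tour $R\supseteq M$ with $w(R)\le q$.

In both cases, $M\ne R$ as multisets implies $|w(M)-q|\ge W$.

(ii) For OP, weak covering gives an output with $q\ge w(S)-\Delta$ and a monomial $M$ with $x^S(M)\le w(S)+\Delta$. Since $w(M)\ge q$, the elements of $M$ outside $S$ weigh at most $2\Delta$. By (1), there are none. Also $w(M)-q\le2\Delta$, so $M$ is a set by (i). Finally, $w(M)\ge w(S)-\Delta$ forces $M=S$.

For PCTSP, we obtain a set $M$ with $w(M\cap S)\ge w(S)-\Delta$ and $w(M)\le q\le w(S)+\Delta$. Again (1) forces $M=S$. In both cases the bound on $q$ follows. □

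For each accepted tour $S$, fix one derivation given by Lemma 2(ii). Each of its nodes corresponds to a gate $g$ and has a *part* $A\subseteq S$, namely the monomial below it. We call $(S,A)$ an *occurrence* of $g$. It is *proper* if $\emptyset\ne A\ne S$.

Let $\ell(g)$ be the value of $g$ on the input $x=w$. The *loss* of a node is $w(A)-\ell(g)$ for OP, and $\ell(g)-w(A)$ for PCTSP. Losses are nonnegative. The loss of a sum node is the sum of the losses of its children. The loss of a minimum or maximum node is at least that of its child. By Lemma 2, the root has loss at most $\Delta$, and hence so does every node.

**Lemma 3 (Exchange Lemma).** *If $(S,A)$ and $(S',A')$ are occurrences of the same gate, then $A'$ and $S\setminus A$ are disjoint, and their union is a tour.*

**Proof.** Both losses lie in $[0,\Delta]$, so $|w(A)-w(A')|\le\Delta$. In the derivation of $S$, replace the derivation of $A$ by that of $A'$. This gives a monomial of the same output whose weight is within $2\Delta<W$ of the label. Apply Lemma 2(i). □

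Let $\Gamma_c$ be the set of gates that have a proper occurrence in a tour of copy $c$. Let $V_u$ consist of $u$ and all its descendants. A set $Y$ *cuts* $u$ if $V_u$ meets both $Y$ and its complement. Only skeleton vertices can be cut, and the skeleton ancestors of a cut vertex are also cut.

**Lemma 4.** *The sets $\Gamma_c$ are pairwise disjoint. Each $g\in\Gamma_c$ has a set $Y_g$ of vertices of copy $c$ such that, for every proper occurrence $(S,A)$ of $g$:*

(i) *$A=S\cap Y_g$;*

(ii) *$S$ contains every vertex cut by $Y_g$.*

**Proof.** Suppose that $(S,A)$ and $(S',A')$ are proper occurrences of $g$ in different copies. By Lemma 3, both $A\cup(S'\setminus A')$ and $A'\cup(S\setminus A)$ are tours. Hence $A$ and $S\setminus A$ both contain the top vertex of their copy, which is impossible.

Now let $X$ be the union of the parts, and $C$ the intersection of the tours, over all proper occurrences of $g$. Lemma 3 gives $A=S\cap X$ for each of them. For $v\notin C$, let $a(v)$ be its highest ancestor in the copy that is outside $C$, possibly $v$ itself. Define
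$$Y_g=(C\cap X)\cup\{v\notin C:\ a(v)\in X\}.$$
The set $C$ is a tour. So if $u\notin C$, all vertices of $V_u$ lie outside $C$ and have the same value of $a$. Thus $u$ is not cut, which proves (ii).

For (i), take $v\in S\setminus C$ and a proper occurrence $(S_0,A_0)$ with $a(v)\notin S_0$. If $v\in A$, the tour $A\cup(S_0\setminus A_0)$ contains $a(v)$, so $a(v)\in A\subseteq X$. If $v\notin A$, the tour $A_0\cup(S\setminus A)$ contains $a(v)$, so $a(v)\in S\setminus A$ and $a(v)\notin X$. Hence $S\cap Y_g=A$. □

## 3. Lower bound on tree networks

A derivation either adds two large and accurately weighed parts, or builds most of its tour in small steps. We show that the first option needs about $W^2$ gates. In the second option, each of about $m$ stages needs about $W$ gates whose $\ell$-values roughly fit the tour, while a fixed gate fits only about a $1/m$ fraction of the tours. This option therefore needs about $m^2W$ gates.

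Let $N_c$ be $|\Gamma_c|$ plus the number of sum gates with both predecessors in $\Gamma_c$. By Lemma 4, $\sum_cN_c$ is at most twice the size of the program. Fix a copy, drop the index $c$, and let $S$ be a random tour in it, with skeleton $Z$. In Sections 3.1 and 3.2 we assume
$$N\le W^2/r^{17}. \tag{2}$$
Set $K=r^4$ and $L=r^6$.

Call $g\in\Gamma$ *regular* if $Y_g$ cuts at most $K$ vertices. Call $Z$ *typical* if it contains at least $m/2$ tips and, for every irregular $g\in\Gamma$, misses some vertex cut by $Y_g$. The expected number of missing tips is at most $m(h+1)/r^2\le m/r$. Markov's inequality and a union bound give
$$\Pr[Z\text{ is not typical}]\le 2/r+N(1-r^{-2})^K=o(1). \tag{3}$$

Call $S$ *good* if it is accepted and $Z$ is typical. By Lemma 4(ii), all proper occurrences in a good tour belong to regular gates.

The *mass* of a node is the number of tips in its part. For $g\in\Gamma$, put
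$$b_g=\text{the number of tips in }Z\cap Y_g,\qquad e_g(S)=w(S\cap Y_g)-\ell(g).$$
These quantities are defined whether or not $g$ occurs in the derivation of $S$. At a proper occurrence, $b_g$ is the mass, and $e_g(S)$ is the loss up to a sign that depends only on the problem.

### 3.1. Adding two large parts

**Lemma 5.** *Fix $Z$. Let $g,g'$ be regular gates, possibly equal, with $b_g\ge L$. There is a vertex $u\in Z\cap Y_g$, cut by neither $Y_g$ nor $Y_{g'}$, such that for every $\lambda\ge1$,*
$$\Pr\big[\,|e_g(S)|\le\lambda\ \big|\ S\setminus D_u\,\big]\le\frac{64r^5\lambda}{b_gW}.$$

**Proof.** At least $b_g-2K\ge b_g/2$ tips of $Z\cap Y_g$ are cut by neither set. Map each of them to its highest skeleton ancestor cut by neither set. That ancestor is the top vertex or a skeleton child of a cut vertex, so there are at most $4K$ images.

Some image $u$ therefore has a height $j$ with $2^j\ge b_g/(8K)$. It lies in $Z$, and $V_u\subseteq Y_g$. Given $S\setminus D_u$, the quantity $e_g(S)$ equals $w(S\cap D_u)$ plus a constant. Apply Lemma 1. □

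A node is *solid* if its mass is at least $L$ and its loss is at most $r^3$ times its mass. A *fork* is a sum node with two solid children.

**Lemma 6.** *The probability that $S$ is good and its derivation has a fork is $o(1)$.*

**Proof.** Fix a typical $Z$ and a sum gate that is a fork for some good tour with skeleton $Z$. Its predecessors $g,g'$ occur properly in that tour, with disjoint parts. Hence they are regular, $b_g,b_{g'}\ge L$, and $Z\cap Y_g\cap Y_{g'}=\emptyset$.

For the gate to be a fork for $S$, we need
$$|e_g(S)|\le r^3b_g\qquad\text{and}\qquad |e_{g'}(S)|\le r^3b_{g'}.$$
By Lemma 5, the second event has probability at most $64r^8/W$.

Let $u$ be the vertex given by Lemma 5 for $g,g'$. It lies outside $Y_{g'}$ and is not cut by it, so $D_u\cap Y_{g'}=\emptyset$. The second event is thus determined by $S\setminus D_u$. Conditioned on it, the first event also has probability at most $64r^8/W$.

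A union bound gives $N(64r^8/W)^2$, which is $o(1)$ by (2). □

### 3.2. Adding many small parts

Put $k=3r$ and $\Lambda=8r^7$. Fix $\lfloor m/(4\Lambda)\rfloor$ consecutive half-open intervals of length $\Lambda$ inside $[m/4,m/2)$, and call them *windows*.

A *run* of a good tour is a sequence of $k+1$ nodes of its derivation such that:

- each node is an ancestor of the preceding one;
- all masses lie in one window, and consecutive masses differ by more than $L$;
- the first and last losses differ by at most $r^9$.

All nodes of a run are proper occurrences, since the whole tour has mass at least $m/2$.

**Lemma 7.** *If a good tour has no fork, then at least $m/r^8$ windows contain a run.*

**Proof.** The root is solid. Descend from it through solid children as long as possible, and call the resulting path the *spine*. Its last node is a sum node: it is not a leaf, and the child of a solid minimum or maximum node is solid.

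Call a child of a spine node a *side node* if it is not on the spine. Since there is no fork, no side node is solid. The parts of the side nodes partition $S$, and their losses sum to at most $\Delta$. Call a side node *heavy* if its mass is at least $L$. The heavy side nodes have total mass at most $\Delta/r^3=3m/r^2$.

Order the side nodes from bottom to top, and lay out their masses as consecutive intervals starting at $0$. The first interval is shorter than $m/4$. The right endpoint of every later interval is the mass of a spine node.

A heavy interval of length $\mu$ meets at most $\mu/\Lambda+2\le3\mu/L$ windows. So at most $9m/r^8$ windows meet a heavy interval.

Consider any other window $[a,a+\Lambda)$. All intervals meeting it are shorter than $L$. For each $i=0,\dots,k$, there is consequently a spine node with mass in $[a+2iL,\ a+(2i+1)L)$. These nodes satisfy the first two conditions of a run.

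Loss is nondecreasing up the spine, so the third condition fails in at most $\Delta/r^9=3m/r^8$ windows. This leaves at least
$$\lfloor m/(32r^7)\rfloor-12m/r^8\ge m/r^8$$
windows. □

The *scenario* of $S$ consists of $Z$ and the chosen subsets of all dials other than those of the tips. Given a scenario, call two regular gates $g,g'$ *neighbors* if
$$|b_g-b_{g'}|<\Lambda\qquad\text{and}\qquad |e_g(S')-e_{g'}(S')|\le r^9W$$
for every tour $S'$ with that scenario. A gate is *crowded* if it has more than $W/r^{11}$ neighbors.

**Lemma 8.** *The probability that $S$ is good and has a run whose first gate is not crowded is $o(1)$.*

**Proof.** Fix a scenario with typical $Z$. Call a sequence of gates $g_0,\dots,g_k$ *possible* if it comes from a run of some good tour with this scenario. In a possible sequence the gates are regular and the sets $Z\cap Y_{g_i}$ are increasing.

We first show that every $g_i$ is a neighbor of $g_0$. The dial of a tip $u\in Z$ can affect $e_{g_i}-e_{g_0}$ only if $u\in Y_{g_i}\setminus Y_{g_0}$, or if one of the two sets cuts $u$. There are at most $\Lambda+2K$ such tips, and each of their dials weighs at most $2rW$. On the tour that supplies the run, $|e_{g_i}-e_{g_0}|\le r^9$. Throughout the scenario, therefore,
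$$|e_{g_i}-e_{g_0}|\le r^9+2rW(\Lambda+2K)\le r^9W.$$
The masses lie in one window, so the gates are neighbors. It follows that at most $N(W/r^{11})^k$ possible sequences start at a gate that is not crowded.

Fix one possible sequence. Since $L>(k+1)K$, for each $i=1,\dots,k$ we can choose a tip
$$u_i\in Z\cap(Y_{g_i}\setminus Y_{g_{i-1}})$$
that is cut by none of $Y_{g_0},\dots,Y_{g_k}$. Its dial lies inside $Y_{g_j}$ for $j\ge i$, and outside $Y_{g_j}$ for $j<i$.

Condition on all dials except these $k$. Then $e_{g_i}(S)-e_{g_{i-1}}(S)$ equals $w(S\cap D_{u_i})$ plus a constant, so the $k$ differences are independent. If the sequence comes from a run of $S$, each difference has absolute value at most $r^9$. By Lemma 1, this has probability at most $(8r^{10}/W)^k$.

The union bound is $N(8/r)^k\le4^r(8/r)^{3r}=o(1)$. □

### 3.3. Counting the gates

**Lemma 9.** *If the random tour of a copy is accepted with probability at least $1/4$, then $N\ge m^2W/r^{34}$.*

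**Proof.** Since $m^2\le W$, the claim is immediate if (2) fails. Assume that (2) holds. Let $\nu(S)$ count the regular gates $g$ with
$$b_g\ge m/8\qquad\text{and}\qquad |e_g(S)|\le2r^9W.$$
Applying Lemma 5 for each fixed $Z$ gives
$$\mathbb E\,\nu(S)\le1024\,Nr^{14}/m. \tag{4}$$

By (3) and Lemmas 6–8, with probability at least $1/5$ the tour is good and at least $m/r^8$ windows contain a run starting at a crowded gate. Choose one such gate $g_0$ for each of these windows.

Every neighbor $g$ of $g_0$ is counted by $\nu(S)$, because $b_g\ge m/4-\Lambda\ge m/8$ and $|e_g(S)|\le r^9W+\Delta$. The condition $|b_g-b_{g_0}|<\Lambda$ shows that a gate is obtained from at most three windows. Hence
$$\mathbb E\,\nu(S)\ge\frac15\cdot\frac13\cdot\frac m{r^8}\cdot\frac W{r^{11}}.$$
Comparison with (4) proves the claim for large $r$. □

**Theorem 10.** *There is $\varepsilon_0>0$ such that the following holds for each of OP and PCTSP. For all $0<\varepsilon\le\varepsilon_0$ and $n\ge\log^{10}(1/\varepsilon)$, there is a tree with $n$ customers, no service times and total weight $O(n/\varepsilon)$ on which every relaxed $\varepsilon$-scheme has size at least*
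$$\frac{\min\{n^2/\varepsilon,\ n/\varepsilon^{3/2}\}}{\log^{37}(1/\varepsilon)}.$$
*In particular, this holds for every pure $\varepsilon$-scheme.*

**Proof.** Let $m$ be the largest power of two not exceeding $\min\{n/(3r),\sqrt W\}$. Then $m\ge r^8$ and $m\ge\min\{n,\varepsilon^{-1/2}\}/(6r)$. Take $d=\lfloor n/(3rm)\rfloor\ge n/(6rm)$ copies of $H$, and add pendant vertices at the depot until there are $n$ customers. The total weight is $O(nW)$.

By averaging, a relaxed scheme contains a sound program whose acceptance probability, averaged over the copies, is at least $1/2$. At least $d/3$ copies then have acceptance probability at least $1/4$. By Lemma 9, the size of this program is at least
$$\frac12\sum_cN_c\ \ge\ \frac d6\cdot\frac{m^2W}{r^{34}}\ \ge\ \frac{nmW}{36r^{35}}.$$
Now use $W>1/(2\varepsilon)$ and the lower bound on $m$. □

## 4. Pure approximation schemes

In this section we match Theorem 10 on trees and go below it on paths and cycles. We describe the constructions for OP. For PCTSP, use maxima and round up wherever we round down.

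A *family* is a finite set of members, each with a nonnegative integer weight and a linear form in the inputs. The family $F\oplus F'$ consists of all sums of a member of $F$ and a member of $F'$. Let $B\ge2$ bound all weights that occur; twice the total weight plus two suffices. We identify a monomial with its linear form.

A *table* for $F$ with *error* $\alpha$ is a set of labeled gates such that:

- every monomial of a gate with label $q$ is the form of a member of weight at least $q$;
- the form of every member of weight $w$ is a monomial of a gate with label at least $e^{-\alpha}w$.

For PCTSP, read "at most $q$" and "at most $e^{\alpha}w$". A table with error $\varepsilon/2$ for the family of all tours is a pure $\varepsilon$-scheme. All errors below will stay under $1/2$.

Fix a small $\delta>0$. To *thin* a table, round its positive labels down to powers of $e^\delta$, replace labels below $1/4$ by $0$, discard labels above $2B$, and merge gates with equal labels by minima. Since weights are integers, this adds at most $\delta$ to the error. A thin table has $\widetilde O(1/\delta)$ entries. Thin tables support two operations.

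- **Union.** A thin table for $F\cup F'$ costs $\widetilde O(1/\delta)$ gates. Its error is the larger of the two errors.
- **Sum.** A thin table for $F\oplus F'$ is obtained by adding all pairs of gates, adding their labels, and thinning. It costs $\widetilde O(1/\delta^2)$ gates, or $\widetilde O(1/\delta)$ if one table has a single entry. Its error is at most the larger error plus $\delta$.

### 4.1. Tree networks

We use the left-right recursion [11] on small pieces, and combine the pieces by a standard balancing argument in the style of Brent [4].

**Theorem 11.** *OP and PCTSP on trees with service times have pure $\varepsilon$-schemes of size $\widetilde O(\min\{n^2/\varepsilon,\ n/\varepsilon^{3/2}\})$.*

**Proof.** Apply the two-step tree reduction of [3]. That is, move each customer to a pendant edge whose round-trip time is its service time, and make the tree binary using vertices of weight and value zero. The result has $O(n)$ vertices.

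A *piece* is a connected subtree $J$ with a marked vertex $z$. Let $F(J)$ be the family of subsets of $J$ closed under taking parents within $J$. Let $F(J,z)$ consist of those that contain $z$. We build tables for both families. Put $b=\max\{6,\lceil\delta^{-1/2}\rceil\}$.

*Pieces with $a\le b$ vertices.* List the vertices in preorder as $v_1,\dots,v_a$. Form an acyclic graph on $1,\dots,a+1$ with two arcs leaving each $i\le a$. One takes $v_i$ and goes to $i+1$. The other skips the subtree of $v_i$. Paths from $1$ to $a+1$ correspond to the members of $F(J)$. For $F(J,z)$, delete the skipping arcs of $z$ and its ancestors.

For each power of two $Q\in[1,B]$, round the weights down to multiples of $\delta Q/a$. Keep one entry for each graph vertex and each reachable rounded total up to $3Q$. Each entry costs $O(1)$ gates. A member with weight in $[Q,2Q)$ changes by at most $\delta Q$, and weight zero is preserved. Combining the scales and thinning gives error $O(\delta)$ with $\widetilde O(a^2/\delta)$ gates.

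*Larger pieces.* Deleting an edge from $u$ to a child splits $J$ into an upper piece $J_1$, marked at $u$, and a lower piece $J_2$. We allow the deletion in two cases: if $z\in J_2$, which keeps the mark $z$, or if $u=z$, when $J_2$ may receive any mark. Then
$$F(J)=F(J_1)\cup\big(F(J_1,u)\oplus F(J_2)\big),$$
$$F(J,z)=\begin{cases}F(J_1,u)\oplus F(J_2,z)&\text{if }z\in J_2,\\ F(J_1,u)\oplus F(J_2)&\text{if }u=z.\end{cases}$$

Let $v$ be a centroid of $J$, and let $y$ be the lowest common ancestor of $v$ and $z$. If $y\ne z$, delete the edge from $y$ toward $z$. If $y\ne v$, next delete the edge from $y$ toward $v$, and mark $v$. Finally, delete the remaining edges from $v$ to its children. These at most four allowed deletions leave pieces with at most $|J|/2+1\le2|J|/3$ vertices.

The recursion has depth $O(\log 2n)$. Each level has $O(n/b)$ pieces with more than $b$ vertices. The total size is therefore
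$$\widetilde O\Big(\frac{nb}{\delta}+\frac{n}{b\delta^2}\Big)=\widetilde O(n/\delta^{3/2}),$$
and the error is $O(\delta\log2n)$. Alternatively, applying the first construction to the whole tree gives size $\widetilde O(n^2/\delta)$. Take the smaller program, with $\delta$ a small constant times $\varepsilon/\log2n$. □

### 4.2. Path and cycle networks

On a path or cycle, the customers passed by the walk can be selected in any order. This lets us group them by a common rounding step, following Chan's idea for knapsack [6]. On the hard trees, Lemma 4 obstructs such regrouping.

For a set $I$ of customers, let $2^I$ be the family of its subsets, counting only profits and service times.

**Lemma 12.** *Let $|I|=b\ge1$, with $\delta\log2b$ below a small constant. A thin table for $F$ can be extended to a thin table for $F\oplus2^I$ using*
$$\widetilde O\big((b/\delta)\min\{b^{1/2},\delta^{-1/3}\}\big)$$
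*gates. The error increases by $O(\delta\log2b)$.*

**Proof.** First suppose that $b\le\delta^{-2/3}$, and put $U=\sqrt b$. For each power of two $Q\in[1/4,3B]$, we treat the pairs of an old label $q$ and a set $R\subseteq I$ with $q+w(R)\in[Q,2Q)$. Measure weights in units of $\delta Q/b$, and discard labels above $3b/\delta$ units. Call a customer *large* if its weight is at least $8U$ units.

Let $a\ge8U$, and choose a real step $u$ uniformly in $[U,2U]$. There are at least $a/(4U)$ integers $j$ with $a/(2U)\le j\le(a-1)/U$. For each of them, the interval $[(a-1)/j,\ a/j]$ lies in $[U,2U]$ and has length at least $U/a$. These intervals have disjoint interiors. So, with probability at least $1/(4U)$, some multiple of $u$ lies in $[a-1,a]$. For upward rounding, apply this argument to $a+1$.

By a union bound, there are $O(U\log2b)$ steps such that every large customer can be rounded, by at most one unit, to a multiple of one of them. Group the large customers accordingly.

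Process the groups in turn. For a group with step $u$, round the current labels to multiples of $u$ and merge equal labels. Then add its customers one at a time by the usual take-or-skip recursion. The table has $O(\sqrt b/\delta)$ entries throughout, so all groups together cost $\widetilde O(b^{3/2}/\delta)$ gates. The total rounding is at most $b+2U\cdot O(U\log2b)=O(b\log2b)$ units.

Round the weights of the remaining customers to integers. A separate table for their subsets costs $O(b^2U)=O(b^{3/2}/\delta)$ gates. Round the labels of both tables to multiples of $b$, leaving $O(U)$ and $O(1/\delta)$ entries, and add all pairs. These steps round by another $O(b)$ units.

Thus the total change is $O(\delta Q\log2b)$, and a total of zero stays zero. Combining all scales and thinning proves the first case.

If $b>\delta^{-2/3}$, split $I$ into $O(b\delta^{2/3})$ blocks of size at most $\delta^{-2/3}$. Build a table for each block by the first case, starting from the family whose only member is zero. Sum these tables in a balanced binary order, and then add the table for $F$. Each block and each sum costs $\widetilde O(\delta^{-2})$ gates, and the sums have depth $O(\log2b)$. □

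**Theorem 13.** *OP and PCTSP on stars, paths and cycles with service times have pure $\varepsilon$-schemes of size $\widetilde O(\min\{n^{3/2}/\varepsilon,\ n/\varepsilon^{4/3}\})$.*

**Proof.** For a star, include each round trip in the corresponding service time and apply Lemma 12 once.

For a cycle, number the customers $1,\dots,n$ in order, and let both $0$ and $n+1$ denote the depot. As observed in [3], there are two kinds of tours. One goes around the whole cycle. The other makes a round trip to $i$ in one direction and to $j$ in the other, where $0\le i<j\le n+1$. Let $A_i$ and $A'_j$ be the one-member families of these two round trips. Their forms take $O(n)$ additions in all.

First build tables for $E_i=2^{[1,i]}$. If $d$ is the largest power of two dividing $i$, use
$$E_i=E_{i-d}\oplus2^{[i-d+1,\,i]}.$$
Each $E_i$ results from $O(\log2n)$ successive applications of Lemma 12. Blocks with the same $d$ are disjoint, so the block sizes sum to $O(n\log2n)$.

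Next, running unions and one-member sums give tables for
$$R_j=A'_j\oplus\bigcup_{i<j}(A_i\oplus E_i),\qquad 1\le j\le n+1.$$
They cost $\widetilde O(n/\delta)$ gates and add $O(\delta)$ to the error.

Treat $n+1$ as a customer with zero profit and service time. For an interval $J\subseteq[1,n+1]$, define
$$R_J=\bigcup_{j\in J}\big(R_j\oplus2^{[j,\,\max J]}\big).$$
A singleton $J$ needs one application of Lemma 12. If $J$ has left half $J_1$ and right half $J_2$, then
$$R_J=(R_{J_1}\oplus2^{J_2})\cup R_{J_2}.$$
This recursion also has depth $O(\log2n)$ and total block size $O(n\log2n)$.

The family $R_{[1,n+1]}$ consists of all tours of the second kind. Tours of the first kind are obtained by adding the full round to $E_n$. Take the union of the two tables. For a path, the required family is simply $\bigcup_{i\le n}(A_i\oplus E_i)$.

By Lemma 12, the size is $\widetilde O\big((n/\delta)\min\{n^{1/2},\delta^{-1/3}\}\big)$ and the error is $O(\delta\log^22n)$. Take $\delta$ to be a small constant times $\varepsilon/\log^22n$. □

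**Corollary 14.** *Let $n$ and $\varepsilon$ be as in Theorem 10, and consider networks of total weight $O(n/\varepsilon)$. For both OP and PCTSP, the worst-case size of a smallest pure $\varepsilon$-scheme on trees exceeds that on stars, paths and cycles by a factor $\widetilde\Omega(\min\{n^{1/2},\varepsilon^{-1/6}\})$.*

**Proof.** Divide the bound of Theorem 10 by that of Theorem 13. □

## References

[1] A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay, SETH-based lower bounds for Subset Sum and Bicriteria Path, ACM Trans. Algorithms 18 (2022), Article 6.

[2] J. Alman, V. Vassilevska Williams, Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, arXiv:2610.06783, 2026.

[3] E. Angelelli, C. Bazgan, M.G. Speranza, Z. Tuza, Complexity and approximation for Traveling Salesman Problems with profits, Theoret. Comput. Sci. 531 (2014) 54–65.

[4] R.P. Brent, The parallel evaluation of general arithmetic expressions, J. ACM 21 (1974) 201–206.

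[5] K. Buchin, M. Hagedoorn, G. Li, C. Rehs, Orienteering (with time windows) on restricted graph classes, arXiv:2410.12401, 2024.

[6] T.M. Chan, Approximation schemes for 0-1 knapsack, in: Proceedings of the 1st Symposium on Simplicity in Algorithms, 2018.

[7] L. Chen, J. Lian, Y. Mao, G. Zhang, A nearly quadratic-time FPTAS for knapsack, in: Proceedings of the 56th ACM Symposium on Theory of Computing, 2024.

[8] L. Chen, J. Lian, Y. Mao, G. Zhang, From convolution to knapsack approximation, arXiv:2611.22809, 2026.

[9] M. Cygan, M. Mucha, K. Węgrzycki, M. Włodarczyk, On problems equivalent to (min,+)-convolution, ACM Trans. Algorithms 15 (2019), Article 14.

[10] M. Jerrum, M. Snir, Some exact complexity results for straight-line computations over semirings, J. ACM 29 (1982) 874–897.

[11] D.S. Johnson, K.A. Niemi, On knapsacks, partitions, and a new dynamic programming technique for trees, Math. Oper. Res. 8 (1983) 1–14.

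[12] S. Jukna, Lower bounds for tropical circuits and dynamic programs, Theory Comput. Syst. 57 (2015) 160–194.

[13] S. Jukna, H. Seiwert, Approximation limitations of pure dynamic programming, SIAM J. Comput. 49 (2020); arXiv:2012.12831.

[14] K. Kluk, J. Nederlof, Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width, arXiv:2512.23121, 2025.

[15] M. Künnemann, R. Paturi, S. Schneider, On the fine-grained complexity of one-dimensional dynamic programming, in: Proceedings of the 44th International Colloquium on Automata, Languages, and Programming, 2017.

[16] X. Mao, (1−ε)-approximation of knapsack in nearly quadratic time, in: Proceedings of the 56th ACM Symposium on Theory of Computing, 2024.
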